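# Retailer-Supplier Flexible Commitments Contracts: Exact Min-Max Solutions on the Cumulative Demand Lattice

Claude

*Autonomous unpublished manuscript*

We study the min-max retailer-supplier flexible commitment (RSFC) problem with interval demand, convex piecewise linear costs, and finite bounds on individual and cumulative orders. Ben-Tal, Golany, Nemirovski, and Vial (2005) reduced it to a linear program over the $2^T$ extreme demand trajectories of a $T$-period horizon. We show that optimal commitments and an optimal ordering policy can be computed exactly in time polynomial in the input length and in the number $N$ of distinct pairs (period, cumulative extreme demand). This is polynomial time when the demand intervals have a fixed number of different widths, and pseudo-polynomial time for integer widths. For equal widths and constant holding and shortage rates, we give an equivalent linear program with $O(T^4)$ variables and constraints. For arbitrary widths $N$ may be exponential, and we obtain an additive approximation scheme.

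*Key words:* robust optimization; flexible commitment contracts; cumulative order constraints; min-max criterion; submodularity

## 1. Introduction

Supply contracts often restrict both what a retailer orders in one period and what he has ordered so far. Minimum total purchases and cumulative capacity limits are common examples. Under uncertain demand such clauses complicate the retailer's problem, because his inventory no longer summarizes the past.

Dynamic programming (DP) handles them with a second state variable. Under a min-max criterion, each DP step takes the maximum of two piecewise linear functions, so the evident bound on the number of pieces doubles in every period. The commitments, which are fixed at the outset, must then be optimized on top of this recursion.

Ben-Tal et al. (2005) offered two alternatives. They proved that a box of demands can be replaced by its $2^T$ vertices, which gives an exact linear program (LP) of exponential size. They also developed a small LP based on affine decision rules. These rules were later proved optimal in the absence of cumulative bounds, but they can be suboptimal when such bounds are present.

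The purpose of this paper is to solve the model exactly with the cumulative bounds included. We merge all extreme histories of the same length and the same total demand into one node of a lattice. With equal interval widths, this lattice has $(T+1)(T+2)/2$ nodes. Merging alone does not control the number of linear pieces. Our main observation is that *a kink of a value function passes to at most one of the two nodes that precede it*. The total number of kinks therefore grows additively, and we obtain an exact algorithm that is polynomial in the lattice size and the input length.

The approach has limitations. It applies to box uncertainty only. For widths with exponentially many subset sums, it gives a polynomial-time approximation but no polynomial-time exact algorithm. Our explicit LP is compact only if the cost slopes also have few distinct sums, a condition that the algorithm does not need.

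In §2 we review the literature, formulate the model, and state the results. In §3 we count the kinks and derive the LP. In §4 we compare the lattice with the scenario tree and treat arbitrary widths. Extensions appear in §5 and a summary in §6. The appendix treats the optimization of the commitments and the recovery of the policy.

## 2. The RSFC Problem

### 2.1. Literature Review

The result we improve is Proposition 1 of Ben-Tal et al. (2005), the reduction to extreme trajectories. The closest later results concern affine policies. Bertsimas et al. (2010) proved them optimal for a scalar inventory with linear ordering costs and bounds on individual orders, and gave a counterexample with cumulative bounds. Iancu et al. (2013) extended the optimality result to convex ordering costs, so that one compact LP also finds the commitments. Their model has no cumulative bounds either.

Methods that accommodate such bounds include polynomial policies (Bertsimas et al. 2011), sampling (Maggioni et al. 2016), robust dual dynamic programming (Georghiou et al. 2019), and rules with bounded memory (Guigues et al. 2020). To our knowledge, none has been shown to be both exact and polynomial for the RSFC problem, even with equal widths and constant costs.

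Several of our tools are borrowed. Guillaume et al. (2012) used the graph of cumulative extreme demands to find the worst scenario for a *static* production plan. Roux and Zastawniak (2009) propagated piecewise linear functions on recombining trees to price options under transaction costs. The preservation of submodularity follows Topkis (1978). DP in terms of supporting lines goes back to Bellman and Karush (1962); see also Kolarijani and Mohajerin Esfahani (2020). The cuts and the convex interpolation in the appendix are familiar from dual dynamic programming (Pereira and Pinto 1991, Georghiou et al. 2019). Our contributions are the kink bound, the exact complexity result it yields, and the LP of §3.3.

### 2.2. Model Formulation

The retailer first chooses commitments $w$ in a nonempty polytope $\mathcal W\subset\mathbb R^T$, given by linear inequalities. In period $t$ he orders $q_t$, which may be any function of the earlier demands. He then observes the demand $d_t=d_t^{\min}+e_t$, where $0\le e_t\le\delta_t$. We call $\delta_t$ the *width* of period $t$, and put
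$$Q_t=q_1+\dots+q_t,\qquad D_t=e_1+\dots+e_t .$$

**Min-Max Problem**
$$
\begin{aligned}
\mathrm{Opt}(w)=\varphi(w)+{}&\min_{q(\cdot)}\max_{e}\sum_{t=1}^T\big[C_t(q_t,w)+G_t(Q_t,w)+H_t(Q_t-D_t)\big]\\
&\text{s.t.}\quad L_t\le q_t\le U_t,\quad \widehat L_t\le Q_t\le\widehat U_t\quad\text{for all } t \text{ and } e.
\end{aligned}\tag{1}
$$
The optimal value is $\mathrm{Opt}=\min_{w\in\mathcal W}\mathrm{Opt}(w)$. The costs have the form
$$
C_t(q,w)=\max_{i\le n}\{\kappa_{ti}q+a_{ti}(w)\},\qquad G_t(Q,w)=\max_{i\le n}\{\gamma_{ti}Q+g_{ti}(w)\},
$$
$$H_t(y)=\max_{i\le n}\{\eta_{ti}y+r_{ti}\},$$
where $a_{ti}$ and $g_{ti}$ are affine and the pieces are listed by slope. The function $\varphi$ is a sum of at most $T$ maxima of at most $n$ affine functions.

Throughout, we assume that (1) is feasible and that all bounds are finite. A missing cumulative bound is replaced by the one implied by the bounds on individual orders.

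The RSFC problem of Ben-Tal et al. (2005) is the case $n=2$, $G_t=0$, and
$$
\begin{aligned}
C_t(q,w)&=c_tq+\max\{\alpha_t^+(q-w_t),\ \alpha_t^-(w_t-q)\},\\
H_t(y)&=\max\{\bar h_tx,\ -p_tx\},\qquad x=y+x_1-\textstyle\sum_{k\le t}d_k^{\min},\\
\varphi(w)&=\textstyle\sum_t\max\{\beta_t^+(w_t-w_{t-1}),\ \beta_t^-(w_{t-1}-w_t)\}.
\end{aligned}
$$
Here $x_1$ and $w_0$ are given, the penalties $\alpha_t^\pm,\beta_t^\pm$ are nonnegative, and $p_t$ is the shortage rate. The rate $\bar h_t$ is the holding rate $h_t$, less the salvage value when $t=T$. We may take $\mathcal W=[0,K]^T$ with $K=\max\{0,w_0,U_1,\dots,U_T\}$, because truncating all commitments at $K$ increases no penalty.

### 2.3. Solving the Min-Max RSFC Problem

Put $\widehat L_0=\widehat U_0=0$ and define the intervals
$$I_T=[\widehat L_T,\widehat U_T],\qquad J_t=I_t-[L_t,U_t],\qquad I_{t-1}=J_t\cap[\widehat L_{t-1},\widehat U_{t-1}].$$
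Thus $I_t$ consists of the admissible values of $Q_t$ from which the contract can still be honored. Feasibility means that $I_0=\{0\}$.

Fix $w$ and suppress it from the notation. With $V_{T+1}=0$ and $D\in\mathbb R$, the Bellman recursion is
$$P_t(Y,D)=G_t(Y)+H_t(Y-D)+V_{t+1}(Y,D),\qquad Y\in I_t,\tag{2}$$
$$W_t(Y,D)=\max_{0\le e\le\delta_t}P_t(Y,D+e),\qquad Y\in I_t,\tag{3}$$
$$V_t(Q,D)=\min\{C_t(Y-Q)+W_t(Y,D):\ Y\in I_t,\ L_t\le Y-Q\le U_t\},\qquad Q\in J_t.\tag{4}$$
Then $\mathrm{Opt}(w)=\varphi(w)+V_1(0,0)$. By backward induction, all these functions are finite, convex, and polyhedral. In particular, as Ben-Tal et al. (2005) observed,
$$W_t(Y,D)=\max\{P_t(Y,D),\ P_t(Y,D+\delta_t)\}.\tag{5}$$

The *cumulative demand lattice* and its size are given by
$$R_0=\{0\},\qquad R_t=R_{t-1}\cup(R_{t-1}+\delta_t),\qquad N=\sum_{t=0}^T|R_t|.$$
We need $P_t(\cdot,D)$ only for $D\in R_t$, and $W_t(\cdot,D)$ and $V_t(\cdot,D)$ only for $D\in R_{t-1}$.

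A *slope* of a piecewise linear function on an interval is its slope on some subinterval of positive length. A *kink* is an interior point at which the slope changes. Let $k(P_t)$, $k(W_t)$, and $k(V_t)$ be the numbers of kinks in the first argument, summed over the needed values of $D$.

**Theorem 1.** *Consider problem (1) under the assumptions of §2.2.*

*(a) For every $w$ and $t$, each of $k(P_t)$, $k(W_t)$, and $k(V_t)$ is at most $3nN$. All the needed functions, and hence $\mathrm{Opt}(w)$, can be computed in $O(nNT)$ arithmetic operations.*

*(b) For rational data, $\mathrm{Opt}$ and optimal commitments can be computed exactly in time polynomial in $N$ and the input length. There is also a policy, optimal over the whole box, whose orders along any rational demand trajectory can be computed in time polynomial in $N$, the input length, and the encoding length of that trajectory.*

The second result uses the sets $S_{T+1}=\{0\}$ and
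$$S_t=\{\sigma+\gamma_{ti}+\eta_{tj}:\ \sigma\in S_{t+1},\ i,j\le n\}\cup\{-\kappa_{ti}:\ i\le n\}.\tag{6}$$
They do not depend on $w$. Put $M=\sum_{t=1}^T|R_{t-1}|\,|S_t|$.

**Theorem 2.** *Under the assumptions of §2.2, the set $\{(w,E):w\in\mathcal W,\ E\ge\mathrm{Opt}(w)\}$ is the projection of the feasible set of the LP (8)–(11) below. This LP has $O(M)$ variables and, apart from those defining $\mathcal W$, $O(n^2M)$ constraints. For the RSFC problem with equal widths and with $h_t$ and $p_t$ independent of $t$, both numbers are $O(T^4)$.*

In the last statement, the purchase costs, penalties, order bounds, and minimum demands may all vary with $t$.

## 3. Lattice Formulation of the RSFC Problem

### 3.1. Properties of the Value Functions

For a convex piecewise linear function $f$ on a compact interval, let
$$f^\circ(\sigma)=\min_y\{f(y)-\sigma y\}.$$
This is the intercept of the supporting line with slope $\sigma$.

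**Lemma 1.** *Let $f$ and $c$ be convex and piecewise linear on $[l,u]$ and $[L,U]$, respectively.*

*(a) If a nonempty finite set $S$ contains all slopes of $f$, then $f(y)=\max_{\sigma\in S}\{\sigma y+f^\circ(\sigma)\}$ on $[l,u]$.*

*(b) Let $v(Q)=\min\{c(q)+f(Y):Y-q=Q\}$. Then $v^\circ(\sigma)=f^\circ(\sigma)+c^\circ(-\sigma)$. Every slope of $v$ is a slope of $f$ or the negative of a slope of $c$.*

*(c) If $f(y)=\max_i\{\sigma_iy+b_i\}$, then $f^\circ(\sigma)$ is the largest of the numbers*
$$b_i+\min\{(\sigma_i-\sigma)l,\ (\sigma_i-\sigma)u\}\qquad\text{and}\qquad\frac{(\sigma_j-\sigma)b_i+(\sigma-\sigma_i)b_j}{\sigma_j-\sigma_i}\quad(\sigma_i<\sigma<\sigma_j).\tag{7}$$

**Proof.** (a) Each line is a minorant of $f$, and each linear piece of $f$ lies on one of them. If $l=u$, every line is tight.

(b) Minimizing $v(Q)-\sigma Q$ amounts to minimizing $f(Y)-\sigma Y$ and $c(q)+\sigma q$ separately, which gives the formula. If $\sigma$ is a slope of $v$, the minimizing $Q$ is not unique. One of the two separate problems then has several minimizers, which gives the claim on slopes.

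(c) Each number in (7) is a lower bound on $f^\circ(\sigma)$. Consider the lines that are active at a minimizer $y^*$. If they have slopes on both sides of $\sigma$, a number of the second kind is tight. Otherwise, one of them has slope $\sigma$, or all have larger slopes and $y^*=l$, or all have smaller slopes and $y^*=u$. In these cases a number of the first kind is tight. □

Call $f$ *submodular* if
$$f(Y,D)+f(Y',D')\le f(Y,D')+f(Y',D)\qquad\text{whenever } Y\le Y',\ D\le D'.$$

**Lemma 2.** *The functions $P_t$, $W_t$, and $V_t$ are submodular.*

**Proof.** We use backward induction. The function $H_t(Y-D)$ is submodular because $H_t$ is convex. Hence $P_t$ is submodular if $V_{t+1}$ is.

For $W_t$, let $Y\le Y'$ and $D\le D'$. Choose $F\in[D,D+\delta_t]$ and $F'\in[D',D'+\delta_t]$ with $W_t(Y,D)=P_t(Y,F)$ and $W_t(Y',D')=P_t(Y',F')$. If $F\le F'$, then
$$P_t(Y,F)+P_t(Y',F')\le P_t(Y,F')+P_t(Y',F)\le W_t(Y,D')+W_t(Y',D).$$
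If $F>F'$, both points belong to both intervals. Then $P_t(Y,F)\le W_t(Y,D')$ and $P_t(Y',F')\le W_t(Y',D)$.

For $V_t$, let $Q\le Q'$ and $D\le D'$. Let $Y$ attain (4) at $(Q,D')$, and let $Y'$ attain it at $(Q',D)$.

- If $Y\le Y'$, use $Y$ at $(Q,D)$ and $Y'$ at $(Q',D')$. The orders are unchanged, and the sum of the $W_t$ terms does not increase.
- If $Y>Y'$, use $Y'$ at $(Q,D)$ and $Y$ at $(Q',D')$. The $W_t$ terms are unchanged. The new orders $Y'-Q$ and $Y-Q'$ lie between the old orders $Y'-Q'$ and $Y-Q$ and have the same sum. They are therefore feasible, and by convexity they cost no more. □

### 3.2. Counting the Kinks

By (5), a function $P_t(\cdot,F)$ can enter the recursion at two nodes, $D=F$ and $D=F-\delta_t$. The next lemma shows that these nodes use disjoint sets of its kinks.

**Lemma 3.** $k(W_t)\le k(P_t)+|R_{t-1}|$.

**Proof.** Let $\Delta(Y,D)=P_t(Y,D+\delta_t)-P_t(Y,D)$. This function is nonincreasing in $Y$ by Lemma 2, and nondecreasing in $D$ by convexity. Define
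$$\theta(D)=\sup\{Y\in I_t:\ \Delta(Y,D)>0\},$$
with $\theta(D)=\min I_t$ if the set is empty. Monotonicity in $D$ shows that $\theta$ is nondecreasing. Monotonicity in $Y$ shows that
$$W_t(Y,D)=\begin{cases}P_t(Y,D+\delta_t),&Y<\theta(D),\\ P_t(Y,D),&Y>\theta(D).\end{cases}$$

Let $D\in R_{t-1}$, and let $Y\ne\theta(D)$ be a kink of $W_t(\cdot,D)$. Assign to $(Y,D)$ the pair $(Y,D+\delta_t)$ if $Y<\theta(D)$, and the pair $(Y,D)$ if $Y>\theta(D)$. The assigned pair is one of the kinks counted in $k(P_t)$.

A pair $(Y,F)$ could be assigned twice only if
$$\theta(F)<Y<\theta(F-\delta_t).$$
This is impossible because $\theta$ is nondecreasing. The assignment is therefore injective, and it omits at most one kink for each $D\in R_{t-1}$. □

**Proof of Theorem 1(a).** Equation (2) and Lemma 1(b) give
$$k(P_t)\le k(V_{t+1})+2(n-1)|R_t|,\qquad k(V_t)\le k(W_t)+n|R_{t-1}|.$$
Combine these with Lemma 3 and sum over the periods, starting from $k(V_{T+1})=0$. Every count is then at most $2(n-1)N+(n+1)N\le3nN$.

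Evaluating the affine functions of $w$ takes $O(nT^2)$ operations, and $T\le N$. Store each needed function as a sorted list of segments. Steps (2) and (5) merge lists by abscissa, and (5) reads each list at most twice. Step (4) merges the segments of $W_t(\cdot,D)$ with those of $q\mapsto C_t(-q)$ in order of slope. Each period thus takes $O(nN)$ operations. □

Part (b) also requires control of the encoding lengths and a policy for demands off the lattice. Both are supplied in the appendix.

### 3.3. Deriving an LP Equivalent to the Min-Max Problem

The kinks move when $w$ changes, but the slopes stay in a fixed set. Indeed, induction with (2), (5), and Lemma 1(b) shows that all slopes of $P_t(\cdot,D)$, $W_t(\cdot,D)$, and $V_t(\cdot,D)$ belong to $S_t$. We therefore take intercepts as variables.

For $t\le T$, $\sigma\in S_t$, and $D\in R_{t-1}$, introduce variables
$$q_{t\sigma}\in[L_t,U_t],\qquad Y_{tD\sigma}\in I_t,\qquad u_{t\sigma}\in\mathbb R,\qquad b_{tD\sigma}\in\mathbb R .$$
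Set $u_{T+1,0}=b_{T+1,D,0}=0$.

**Lattice LP.** Minimize $E$ over these variables and $w\in\mathcal W$, subject to
$$u_{t\sigma}\ge(\kappa_{ti}+\sigma)q_{t\sigma}+a_{ti}(w),\qquad i\le n,\tag{8}$$
$$b_{tD\sigma}+\sigma Y_{tD\sigma}\ge b_{tD\sigma'}+\sigma'Y_{tD\sigma},\qquad\sigma'\text{ adjacent to }\sigma\text{ in the sorted set }S_t,\tag{9}$$
$$
\begin{gathered}
b_{t,D,\sigma+\gamma_{ti}+\eta_{tj}}\ge b_{t+1,D+e,\sigma}+u_{t+1,\sigma}+g_{ti}(w)+r_{tj}-\eta_{tj}(D+e),\\
\sigma\in S_{t+1},\quad e\in\{0,\delta_t\},\quad i,j\le n,
\end{gathered}\tag{10}
$$
$$E\ge\varphi(w)+b_{1,0,\sigma}+u_{1\sigma},\qquad\sigma\in S_1.\tag{11}$$
The function $\varphi$ is linearized with at most $T$ further variables. The local constraints (9) work like adjacent incentive constraints in screening models.

**Proof of Theorem 2.** Fix $w\in\mathcal W$. Intercepts are always taken with respect to the first argument.

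Suppose first that $E\ge\mathrm{Opt}(w)$. Put $b_{tD\sigma}=W_t^\circ(\sigma,D)$ and $u_{t\sigma}=C_t^\circ(-\sigma)$, and let $Y_{tD\sigma}$ and $q_{t\sigma}$ attain these minima. Then (8) holds. So does (9), because its left side is $W_t(Y_{tD\sigma},D)$ and its right side is the value of a supporting line at the same point.

By Lemma 1(b), $b_{tD\sigma}+u_{t\sigma}=V_t^\circ(\sigma,D)$. Hence the right side of (10) is the intercept of a line of slope $\sigma+\gamma_{ti}+\eta_{tj}$ that lies below $P_t(\cdot,D+e)$ on $I_t$. This line also lies below $W_t(\cdot,D)$, which gives (10). Finally, $V_1^\circ(\sigma,0)\le V_1(0,0)$ gives (11).

Conversely, take a feasible solution and define
$$\overline W_{tD}(Y)=\max_{\sigma\in S_t}\{\sigma Y+b_{tD\sigma}\},\qquad \overline V_{tD}(Q)=\max_{\sigma\in S_t}\{\sigma Q+b_{tD\sigma}+u_{t\sigma}\}.$$
Fix $t$ and $D$ and drop these indices. For adjacent $\sigma<\sigma'$, (9) reads
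$$Y_\sigma\le\frac{b_\sigma-b_{\sigma'}}{\sigma'-\sigma}\le Y_{\sigma'}.$$
Thus the points $Y_\sigma$ are nondecreasing in $\sigma$, and consecutive lines cross between their two points. At $Y_\sigma$, the values of the lines are therefore nondecreasing up to slope $\sigma$ and nonincreasing afterward. It follows that
$$\overline W_{tD}(Y_{tD\sigma})=\sigma Y_{tD\sigma}+b_{tD\sigma}.\tag{12}$$

We claim that $\overline V_{tD}\ge V_t(\cdot,D)$. For $t=T+1$ both sides vanish. If the claim holds for $t+1$, then (10) gives, for $Y\in I_t$ and $e\in\{0,\delta_t\}$,
$$\overline W_{tD}(Y)\ge G_t(Y)+H_t(Y-D-e)+\overline V_{t+1,D+e}(Y)\ge P_t(Y,D+e).$$
So $\overline W_{tD}\ge W_t(\cdot,D)$, and (12) yields $b_{tD\sigma}\ge W_t^\circ(\sigma,D)$. Constraint (8) yields $u_{t\sigma}\ge C_t^\circ(-\sigma)$. Since $S_t$ contains all slopes of $V_t(\cdot,D)$, Lemma 1(a) and (b) prove the claim for $t$. Now (11) gives
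$$E\ge\varphi(w)+\overline V_{1,0}(0)\ge\mathrm{Opt}(w).$$

The general size bounds follow by counting, using $|S_{t+1}|\le|S_t|$. For the RSFC problem with $h_t=h$ and $p_t=p$, put $j=T-t+1$. By (6), each element of $S_t$ has one of two forms.

- It is the negative of one of the two slopes of $C_{t+i}$, plus $i$ terms from $\{h,-p\}$, where $0\le i<j$. This gives at most $\sum_{i<j}2(i+1)=j(j+1)$ values.
- It is $\bar h_T$ or $-p$, plus $j-1$ terms from $\{h,-p\}$. This gives at most $2j$ values.

Hence $|S_t|\le j(j+3)$. With equal widths $|R_{t-1}|\le t$, so $M=O(T^4)$. □

## 4. Analysis of the Lattice Formulation

### 4.1. The Size of the Lattice

Counting subset sums gives the following consequence of Theorem 1(b). It allows all cost coefficients to vary with time.

**Corollary 1.** *For rational data, problem (1), including the choice of commitments, can be solved exactly*

*(a) in polynomial time if the widths take at most $m$ values and $m$ is fixed, since $N\le(T+1)^{m+1}$;*

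*(b) in time polynomial in the input length and $\sum_t k_t$ if $\delta_t=k_t\delta$ for nonnegative integers $k_t$, since $N\le(T+1)(1+\sum_tk_t)$.*

Part (b) covers a common percentage deviation around integer nominal demands. In that case $N$ does not depend on the level of uncertainty.

### 4.2. Comparing the Lattice to the Scenario Tree

The four data sets tabulated by Ben-Tal et al. (2005) have equal widths and constant holding and shortage rates. For such data, the lattice LP has at most
$$2\sum_{t=1}^T(t+1)(T-t+1)(T-t+4)+2T+1$$
variables. Their count for the tree LP is $4(2^T-1)+2T+1$. Table 1 evaluates the two formulas.

**Table 1. Number of Variables in the Two Exact LPs**

| $T$ | Tree LP | Lattice LP (at most) |
|---|---|---|
| 12 | 16,405 | 8,709 |
| 24 | 67,108,909 | 92,249 |
| 52 | about $1.8\times10^{16}$ | 1,568,269 |

This saving cannot be obtained by discarding trajectories. Take $x_1=0$, $d_t\in[1,2]$, $q_t\in[0,3]$, unit holding and shortage rates, and no other costs or restrictions. The optimal value is $T/2$: an extreme demand can always force a cost of $1/2$, and ordering up to $3/2$ never costs more.

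Now delete any one extreme trajectory $\hat d$. As long as the history agrees with $\hat d$, move the order-up-to level of period $t$ away from $\hat d_t$ by $2^{t-T-1}$. Afterward, return to the level $3/2$. All levels lie in $[1,2]$, so all orders are feasible. An extreme trajectory that first differs from $\hat d$ in period $t$ costs
$$T/2+\sum_{k=1}^{t-1}2^{k-T-1}-2^{t-T-1}=T/2-2^{-T}.$$
The tree LP thus needs all $2^T$ trajectories on an instance whose lattice LP has size $O(T^4)$.

### 4.3. Boxes with Arbitrary Widths

Let $\ell=\max_{t,i}|\eta_{ti}|$ and $\delta_{\max}=\max_t\delta_t>0$.

**Corollary 2.** *For rational data, arbitrary widths, and rational $\varepsilon\in(0,1]$, commitments and a feasible policy with worst-case cost at most $\mathrm{Opt}+\varepsilon\ell\delta_{\max}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** By decreasing $\varepsilon$ by at most a factor of two, assume that $1/\varepsilon$ is an integer. Put $\rho=\varepsilon\delta_{\max}/T^2$ and $\delta_t'=\rho\lfloor\delta_t/\rho\rfloor$. The smaller box has optimal value at most $\mathrm{Opt}$, and its lattice has at most $(T+1)(1+T^3/\varepsilon)$ nodes.

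Solve the smaller problem by Theorem 1(b), and feed its policy the truncated observations $\min\{e_t,\delta_t'\}$. The orders remain feasible because the constraints do not involve demand. Truncation changes $D_t$ by at most $t\rho$. The true cost therefore exceeds the cost of the truncated trajectory by at most $\ell\rho T^2$. □

A relative guarantee follows under further assumptions. In the RSFC problem, suppose that $c_t,L_t\ge0$ and that all $\bar h_t$ and $p_t$ lie in $[\ell/\chi,\ell]$. All costs are then nonnegative, and the widest period alone forces $\mathrm{Opt}\ge\ell\delta_{\max}/(2\chi)$. The policy is thus within a factor $1+2\chi\varepsilon$ of optimal.

## 5. Extensions and Future Research

First, model (1) covers two variants found in Ben-Tal et al. (2005). Their contract with a single total commitment $w_1$ corresponds to
$$G_T(Q,w)=\max\{\alpha^+(Q-w_1),\ \alpha^-(w_1-Q)\}.$$
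Also, we have charged the realized inventory cost, as their DP and their appendix do, whereas their displayed problem (5) fixes a bound on this cost before $d_t$ is seen. To obtain that version, split each period in two. The first half has the order, zero width, and the inventory cost $\max_{0\le e\le\delta_t}H_t(y-e)$. The second half has the demand, no order, and no cost. This at most doubles $N$.

Second, the widths matter only while cumulative clauses are in force. Suppose that $G_t=0$ and no cumulative bounds are imposed for $t>\tau$. Then Theorem 1(b) holds with $N$ replaced by $N_\tau=\sum_{t\le\tau}|R_t|$.

To see this, drop the restriction $Y\in I_t$ for $t>\tau$. The functions of these periods depend only on $y=Y-D$, so each is stored once, on a bounded interval containing the arguments needed earlier. For convex $f$, the function $\max\{f(y),f(y-\delta_t)\}$ switches branches at one threshold $\theta$. It inherits only the kinks of $f$ to the left of $\theta-\delta_t$ and to the right of $\theta$. Hence $V_{\tau+1}$ has at most $3nT$ kinks in $y$, and all earlier counts are at most $3n(T+1)N_\tau$. The appendix applies with this bound, and with $\widetilde W_t=W_t$ for $t>\tau$. The case $\tau=0$ recovers the polynomial solvability known from Iancu et al. (2013).

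Third, Theorem 1(b) allows arbitrary cost slopes, but the size of the LP in Theorem 2 depends on them. We do not know whether equal widths alone guarantee an explicit LP of polynomial size.

## 6. Summary

Under box uncertainty, with convex piecewise linear costs and finite order bounds, the min-max RSFC problem can be solved exactly in time polynomial in the input length and the size of the cumulative demand lattice. This includes the choice of commitments and the bounds on cumulative orders. Submodularity gives the worst-case demand a single threshold at each node, convexity orders these thresholds, and so no kink is duplicated. With equal widths and constant holding and shortage rates, one LP of size $O(T^4)$ replaces the LP over $2^T$ trajectories.

## Appendix

**Proof of Theorem 1(b).** We use the following result of Grötschel et al. (1988, Theorem 6.4.9). Suppose that a polyhedron in $\mathbb R^k$ can be described by rational inequalities of encoding length at most a known number $\nu$, and that it is given by a strong separation oracle. Then a rational linear function can be minimized over it exactly, in oracle time polynomial in $k$, $\nu$, and the length of the objective.

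The next lemma provides the oracle.

**Lemma 4.** *There is a bound $\nu$, polynomial in $N$ and the input length, such that at every $\bar w\in\mathbb R^T$ the function $\mathrm{Opt}(\cdot)$ has a tight affine minorant of encoding length at most $\nu$. For rational $\bar w$, such a minorant can be found in time polynomial in $N$, the input length, and the length of $\bar w$.*

**Proof of Lemma 4.** Rescale quantities and costs so that all bounds, widths, and cost coefficients are integers of absolute value at most $B$, where $B\ge1$. The number $\log B$ is polynomial in the input length. Every element of $S_t$ is then an integer of absolute value at most $2TB$.

A *cut* for one of the needed functions $f(y;w)$ is an expression $\sigma y+b(w)$, with $b$ affine, that is at most $f(y;w)$ for all $w$ and all $y$ in the domain. The domains do not depend on $w$. For each function we construct a list of cuts whose maximum at $\bar w$ is $f(\cdot;\bar w)$. After each step we retain one cut per linear piece, or one tight cut if the domain is a point. We start with the cut $0$ for $V_{T+1}$.

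- For (2), add a cut of $V_{t+1}(\cdot,D)$, an affine piece of $G_t$, and an affine piece of $H_t(\cdot-D)$ in all possible ways.
- For (5), take the union of the two lists.
- For (4), let $\sigma$ run through the slopes in the list of $W_t(\cdot,D)$ and the numbers $-\kappa_{ti}$. Form the expressions (7) for that list at slope $\sigma$, and for the pieces of $C_t$ at slope $-\sigma$. From each of the two families select an expression that is largest at $\bar w$. Let $b(w)$ be the sum of the two selected expressions.

The first two operations clearly preserve the required properties. In the third, the selected expressions are affine in $w$. By Lemma 1(c) they are at most $W_t^\circ(\sigma,D)$ and $C_t^\circ(-\sigma)$ for every $w$, with equality at $\bar w$. By Lemma 1(a) and (b), the expressions $\sigma Q+b(w)$ are cuts whose maximum at $\bar w$ is $V_t(\cdot,D)$.

Finally, take a cut of $V_1(\cdot,0)$ that is tight at $Q=0$ and $\bar w$. Evaluate it at $Q=0$ and add an affine piece of $\varphi$ that is active at $\bar w$. This is the required minorant.

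It remains to bound the coefficients. By Theorem 1(a), the third operation handles at most $3nN+(n+1)N\le5nN$ pairs $(D,\sigma)$ per period. The expressions selected for each pair involve at most two divisions, each by a positive integer not exceeding $4TB$. All other operations on cut coefficients are integer linear combinations. By induction, the product of the divisors used so far is a common denominator for all cuts constructed so far. This product never exceeds
$$(4TB)^{10nNT}.$$

The second expression in (7) is a convex combination, so it does not increase the largest absolute coefficient. The remaining operations increase it by $O(TB^2)$ per period. All cuts therefore have polynomial encoding length, uniformly in $\bar w$.

For rational $\bar w$, the selections only require evaluating and intersecting polynomially many lines of polynomial encoding length. This proves the time bound. □

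**Proof of Theorem 1(b) (Continued).** There are finitely many affine functions of encoding length at most $\nu$. By Lemma 4, $\mathrm{Opt}(\cdot)$ is the maximum of some of them. The set $\{(w,E):w\in\mathcal W,\ E\ge\mathrm{Opt}(w)\}$ is therefore a polyhedron described by inequalities of polynomial length. To separate a point $(\bar w,\bar E)$, test the inequalities of $\mathcal W$ and then the minorant at $\bar w$. The quoted theorem yields $\mathrm{Opt}$ and an optimal $w$ of polynomial length.

Fix this $w$. We now construct a policy for all demands in the box. Let $\overline D_t=\delta_1+\dots+\delta_t$. Let $\widetilde W_t$ be the largest convex function on $I_t\times[0,\overline D_{t-1}]$ that is at most $W_t$ on $I_t\times R_{t-1}$. Since $W_t$ is itself convex, the two functions agree on $I_t\times R_{t-1}$.

Define $\widetilde V_t$ by (4) with $\widetilde W_t$ in place of $W_t$, and put $\widetilde V_{T+1}=0$. Then $\widetilde V_t$ is convex and agrees with $V_t$ for $D\in R_{t-1}$. We claim that, on the domain of $\widetilde W_t$ and for all $0\le e\le\delta_t$,
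$$G_t(Y)+H_t(Y-D-e)+\widetilde V_{t+1}(Y,D+e)\le\widetilde W_t(Y,D).\tag{13}$$
For $e\in\{0,\delta_t\}$, the left side is convex in $(Y,D)$, and for $D\in R_{t-1}$ it equals $P_t(Y,D+e)\le W_t(Y,D)$. The definition of $\widetilde W_t$ gives (13) for these two values of $e$. Convexity in $e$ gives it for the others.

In period $t$, choose $Q_t$ to attain $\widetilde V_t(Q_{t-1},D_{t-1})$. This policy is feasible. By (13),
$$C_t(q_t)+G_t(Q_t)+H_t(Q_t-D_t)\le\widetilde V_t(Q_{t-1},D_{t-1})-\widetilde V_{t+1}(Q_t,D_t).$$
Summing over $t$ bounds the total cost of every trajectory by $\varphi(w)+V_1(0,0)=\mathrm{Opt}$.

The graph of $\widetilde W_t$ is the lower convex hull of the points $(Y,D,W_t(Y,D))$, where $D\in R_{t-1}$ and $Y$ is a kink or an endpoint. By Theorem 1(a) there are $O(nN)$ such points, and their encoding lengths are polynomial. Each order is thus found from an LP of polynomial size in which $(Q_{t-1},D_{t-1})$ occurs only on the right-hand side. A basic optimal solution is an affine function of this pair with coefficients of polynomial length. Composing at most $T$ such functions keeps all encoding lengths polynomial. □

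## References

Bellman, R., W. Karush. 1962. Mathematical programming and the maximum transform. *J. Soc. Indust. Appl. Math.* **10** 550–567.

Ben-Tal, A., B. Golany, A. Nemirovski, J.-Ph. Vial. 2005. Retailer-supplier flexible commitments contracts: A robust optimization approach. *Manufacturing Service Oper. Management* **7** 248–271.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35** 363–394.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automatic Control* **56** 2809–2824.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Oper. Res.* **67** 813–830.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Guigues, V., A. Juditsky, A. Nemirovski. 2020. Constant depth decision rules for multistage optimization under uncertainty. arXiv:2005.13387.

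Guillaume, R., P. Kobylański, P. Zieliński. 2012. A robust lot sizing problem with ill-known demands. *Fuzzy Sets Systems* **206** 39–57.

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Oper. Res.* **61** 941–956.

Kolarijani, M. A. S., P. Mohajerin Esfahani. 2020. Fast approximate dynamic programming for input-affine dynamics. arXiv:2008.10362.

Maggioni, F., M. Bertocchi, F. Dabbene, R. Tempo. 2016. Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980.

Pereira, M. V. F., L. M. V. G. Pinto. 1991. Multi-stage stochastic optimization applied to energy planning. *Math. Programming* **52** 359–375.

Roux, A., T. Zastawniak. 2009. American options under proportional transaction costs: Pricing, hedging and stopping algorithms for long and short positions. *Acta Appl. Math.* **106** 199–228.

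Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.
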